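# DIFFUSIONS WITH MEASUREMENT ERRORS IN TIME AND SPACE. THE LAMN PROPERTY AND OPTIMAL ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-dimensional diffusion is sampled at times $i/n$, and each value is blurred by a small Gaussian error. The dates are recorded by a clock with only $l_n$ ticks, where $l_n/n\to0$, so that the order of the observations between two ticks is lost. We prove the LAMN property for a parameter in the diffusion coefficient, compute the conditional Fisher information, and construct asymptotically efficient estimators. When the error variance is $O(1/n)$, the optimal rate is $(nl_n)^{-1/4}$. The case $l_n=1$ is included: only the empirical distribution of the sample is then known, and the information is an integral over the range of the path.

**Mathematics Subject Classification.** 60J55, 60J60, 62F12, 62M05.

## 1. INTRODUCTION AND RESULTS

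**1)** Gloter and Jacod [3, 4] studied how an additive error on each observed value affects the estimation of a diffusion coefficient. A measurement also has a date, which is subject to error as well. If the clock is coarser than the sampling, many observations carry the same date and their order is unknown. The increments, on which the contrast of [4] is built, are then unavailable, and the likelihood is a sum over all possible orderings. We determine exactly how much information survives the two kinds of error, and we give estimators which use all of it.

**2)** The process solves

$$dX_t=b(\theta,X_t)\,dt+\sqrt{c(\theta,X_t)}\,dW_t,\qquad X_0=x_0,\quad t\in[0,1],\tag{1.1}$$

where $\theta$ belongs to a compact interval $\Theta$. A dot denotes differentiation in $\theta$, and $P_\theta$ is the underlying probability.

**Hypothesis (HS):** The functions $b$ and $c$ are $C^\infty$ on $\Theta\times\mathbb R$, they are bounded together with each of their derivatives, and $\inf c>0$.

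**Hypothesis (HI):** $P_\theta$-almost surely: (i) for every $\zeta\ne\theta$ there is a $t$ with $c(\zeta,X_t)\neq c(\theta,X_t)$; (ii) there is a $t$ with $\dot c(\theta,X_t)\ne0$.

Let the $U_i$ be i.i.d. $\mathcal N(0,1)$ variables independent of $W$, let $\rho_n\ge0$ be known, and let $n=k_nl_n$. At stage $n$ we observe only the $l_n$ point measures

$$\sum_{(m-1)k_n<i\le mk_n}\delta_{Y_i^n},\quad m=1,\dots,l_n,\qquad\text{where } Y_i^n=X_{i/n}+\sqrt{\rho_n}\,U_i.\tag{1.2}$$

Their law is denoted by $P^n_\theta$. We assume that $k_n\to\infty$, and that either $l_n=l$ is fixed or $l_n\to\infty$. No relation between the two speeds is required. The rate is $u_n=(nl_n)^{-1/4}\gamma_n^{-1/2}$, with three cases:

$$\left.\begin{array}{lll}\text{Case 1}& n\rho_n\to u=0: &\gamma_n=1\\ \text{Case 2}& n\rho_n\to u\in(0,\infty): &\gamma_n=1\\ \text{Case 3}& n\rho_n\to u=\infty,\quad n\rho_n\le k_n^{\alpha}: &\gamma_n=\sqrt{\log(n\rho_n)/(n\rho_n)}\end{array}\right\}\tag{1.3}$$

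Here $\alpha>0$ is a constant which depends only on the function $c$ and is provided by Proposition 6.3. For $c>0$ and $\tau\geq 0$, set

$$f_\tau(c,\lambda)=1+\frac{2e^{-\tau^2\lambda^2}}{e^{c\lambda^2/2}-1},\qquad \iota_u(c)=\begin{cases}\dfrac1{4\pi}\displaystyle\int_{\mathbb R}\big(\partial_c\log f_{\sqrt u}(c,\lambda)\big)^2d\lambda&\text{if }u<\infty\\[2mm] \dfrac1{2\pi c^2}&\text{if }u=\infty.\end{cases}\tag{1.4}$$

With $\mathcal R_m=\{X_t:(m-1)/l\le t\le m/l\}$, set

$$I(\theta)=\begin{cases}\displaystyle\frac1{\sqrt l}\sum_{m=1}^l\int_{\mathcal R_m}\dot c(\theta,x)^2\,\iota_u(c(\theta,x))\,dx&\text{if }l_n=l\\[3mm] \displaystyle\sqrt{\frac8\pi}\int_0^1\dot c(\theta,X_t)^2\sqrt{c(\theta,X_t)}\;\iota_u(c(\theta,X_t))\,dt&\text{if }l_n\to\infty.\end{cases}\tag{1.5}$$

In both situations, let $I_n$ be the first expression in (1.5), with $l_n$ in place of $l$ and the convex hull of the $m$th block of observations in place of $\mathcal R_m$.

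**3)** The statistics $T_n(\zeta)$ and the estimators $\hat\theta_n$ in the following theorem are constructed in Section 2.

**Theorem 1.1.** *Assume (HS), (HI) and one of the cases in (1.3), and let $\theta$ be interior to $\Theta$. Under $P_\theta$ the following hold.*

*(a) For every $h\in\mathbb R$,*
$$\log\frac{dP^n_{\theta+u_nh}}{dP^n_\theta}=h\,u_nT_n(\theta)-\frac{h^2}2I_n+o_P(1).$$
*Moreover $I_n\to I(\theta)>0$ in probability, and $(u_nT_n(\theta),I_n)$ converges in law to $(\sqrt{I(\theta)}\,\mathcal Z,I(\theta))$, where $\mathcal Z$ is standard normal and independent of $I(\theta)$.*

*(b) We have $u_n^{-1}(\hat\theta_n-\theta)=u_nT_n(\theta)/I_n+o_P(1)$. In particular this sequence converges in law to $\mathcal Z/\sqrt{I(\theta)}$.*

**Remarks.** 1) Part (a) is the LAMN property. Part (b) is the expansion which characterizes efficient estimators in Jeganathan's convolution theorem [6]. Both are obtained for state-dependent coefficients, and $\hat\theta_n$ does not use $b$.

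2) In Case 1, which includes $\rho_n=0$,
$$\iota_0(c)=\frac{3}{16\sqrt\pi}\Big(\sum_{j\ge1}j^{-3/2}\Big)c^{-5/2}\approx0.276\,c^{-5/2}.\tag{1.6}$$
For example, if $X=\sqrt\theta\,W$ and the whole sample is shuffled, the optimal rate is $n^{-1/4}$ and the information is $\iota_0(\theta)(\max X-\min X)$. If $l_n\to\infty$, then $I(\theta)\approx0.441\int_0^1(\dot c/c)^2(\theta,X_t)\,dt$.

3) Observations with a common date are usually averaged; see Jing, Liu and Kong [7]. Liu, Kong and Jing [8] show that, in their noisy model, pre-averaging performs as well as it would with exact dates. In the present setting averaging is very costly. Gloter and Gobet [2] proved that $l_n$ local means of a diffusion yield the rate $l_n^{-1/2}$, whereas in Cases 1 and 2 our rate is better by the factor $k_n^{1/4}$. The recent paper [13] takes another route for unordered data and tries to reconstruct the order. Our estimators do not attempt this.

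4) It is not surprising that $c$ can be identified without dates: it appears in the spatial quadratic variation of the occupation density (see Perkins [10]). However, (1.4) depends on the discrete sampling at the spatial scale $n^{-1/2}$, which the occupation density does not describe.

5) We do not compute $\alpha$. Larger errors, such as a constant $\rho_n>0$, are not covered. The proof also uses the fact that the diffusion is one-dimensional and time-homogeneous.

The main difficulty is the following. In a block of $k$ observations the score of the complete data has size $k^{1/2}$. Its conditional expectation given (1.2), which we have to identify, has size at most about $k^{1/4}$. We compute it by reversing pieces of the path, which leaves the data unchanged. This is an instance of Stein's method of exchangeable pairs [12]. One term also requires Nummelin's splitting [9].

The estimators are defined in Section 2. Section 3 reduces the problem to one block of a Brownian model, and Section 4 contains estimates on additive functionals. The conditional score is computed in Section 5, the contrast is studied in Section 6, and Section 7 completes the proof.

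## 2. CONSTRUCTION OF ESTIMATORS

Put $\tau=\sqrt{n\rho_n}$. Consider one block, and let $y_1,\dots,y_{k_n}$ be its values $\sqrt n\,Y_i^n$, in any order.

We first give the motivation, which is not used in the proofs. Suppose that $c$ is constant. If $\int F=0$, the sum $\sum_iF(y_i-y)$ is approximately mixed normal, as in Jacod [5]. Its conditional variance is the local density of points times $\frac1{2\pi}\int|\hat F|^2f_\tau(c,\cdot)$. So, in the *space* variable, the cloud of points resembles a stationary process with spectral density proportional to $f_\tau(c,\cdot)$. We use the score of the corresponding Whittle likelihood [14].

Let $\psi_{c,\tau}(y)=\frac1{2\pi}\int e^{i\lambda y}\hat\psi_{c,\tau}(\lambda)\,d\lambda$, where

$$\hat\psi_{c,\tau}(\lambda)=\frac{e^{c\lambda^2/4-\tau^2\lambda^2/2}}{e^{c\lambda^2/2}-1+2e^{-\tau^2\lambda^2}},\qquad\text{so that}\qquad\partial_c(1/f_\tau)=\lambda^2\hat\psi_{c,\tau}^2.\tag{2.1}$$

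For $c$ in a compact subset of $(0,\infty)$, the denominator is at least $C^{-1}(1+\tau)^{-2}e^{c\lambda^2/2}$. Hence $\psi_{c,\tau}$ and its derivatives in $c$ are Schwartz functions whose seminorms grow at most polynomially in $\tau$. With $\varphi$ the standard normal density, set

$$K(y)=\sum_i\varphi(y_i-y),\qquad\Pi(c,y)=\sum_i\psi'_{c,\tau}(y_i-y),\qquad t(c,y)=\frac{\kappa_n(c)K(y)-\Pi(c,y)^2}{2(1+K(y))}.\tag{2.2}$$

The deterministic number $\kappa_n(c)$ is

$$\kappa_n(c)=E\int\frac{\Pi(c,y)^2}{1+K(y)}\,dy\Big/E\int\frac{K(y)}{1+K(y)}\,dy,\tag{2.3}$$

where the expectations are computed for $y_i=\sqrt c\,S_i+\tau U_i$, $1\le i\le k_n$, and $(S_i)$ is a standard Gaussian random walk.

Writing $t_m$ for the function $t$ of the $m$th block, we define

$$T_n(\zeta)=\sum_{m=1}^{l_n}\int\dot c\Big(\zeta,\frac y{\sqrt n}\Big)\,t_m\Big(c\Big(\zeta,\frac y{\sqrt n}\Big),y\Big)dy,\qquad\Delta_n(\zeta)=-\int_{\min\Theta}^\zeta T_n(\zeta')\,d\zeta'.\tag{2.4}$$

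These are functions of (1.2). The estimator $\hat\theta_n$ is the smallest minimizer of $\Delta_n$ over $\Theta$.

## 3. REDUCTION TO A BROWNIAN BLOCK

From now on we write $k=k_n$, $l=l_n$ and $N=\sqrt k$.

**1)** Let $F_\theta(x)=\int_{x_0}^xc(\theta,x')^{-1/2}dx'$ and $G_\theta=F_\theta^{-1}$. The derivatives of $G_\theta(z)$ in $z$ are bounded, and its mixed derivatives in $(\theta,z)$ grow at most polynomially in $z$. Let $Q_\theta$ be the law of $(X,U)$ when $X=G_\theta(B)$ and $B$ is a standard Brownian motion.

Put $\beta_\theta=(b-c'_x/4)/\sqrt c$. By Girsanov's theorem and Itô's formula,

$$D_\theta=\frac{dP_\theta}{dQ_\theta}=\exp\Big(\int_{x_0}^{X_1}\frac{\beta_\theta}{\sqrt c}\,dx-\frac12\int_0^1(\beta_\theta^2+\sqrt c\,\beta_\theta')(X_t)\,dt\Big).$$

Let $\mathcal G_n$ be generated by (1.2) and the variables $X_{m/l}$, $m\le l$. Define $D^n$ like $D_\theta$, with the time integral replaced by the average over the points $Y_i^n$. Then $D^n$ is $\mathcal G_n$-measurable. Since $\rho_n\to0$, dominated convergence in the representation $X=G_\zeta(B)$ gives

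$$\sup_{n,\zeta}E_{Q_\zeta}\big((D^n)^2\big)<\infty,\qquad E_{Q_{\theta_n}}|D_{\theta_n}-D^n|\to0\quad\text{if }\theta_n\to\theta.\tag{3.1}$$

**2)** The *block model* has parameters $\theta\in\Theta$, $z\in\mathbb R$, $\eta\in[0,1]$ and $\tau\ge0$. Let $(S_t)_{t\le k}$ be a standard Brownian motion, let $\xi_i=S_i-S_{i-1}$, and let $\varepsilon_0,\dots,\varepsilon_k$ be i.i.d. $\mathcal N(0,1)$ and independent of $S$. Set

$$X(x)=G_\theta\Big(z+\frac{\eta x}N\Big),\quad c_x=c(\theta,X(x)),\quad w_x=\frac{\dot c}{2c}(\theta,X(x)),\quad y(x)=\int_0^x\sqrt{c_t}\,dt,$$

and $y_i=y(S_i)+\tau\varepsilon_i$. The $j$th derivatives of $c_x$ and $w_x$ in $x$ are uniformly $O(N^{-j})$. Let $\mathcal G$ be generated by $S_k$ and $\sum_{i=1}^k\delta_{y_i}$. With $t$ as in (2.2), set

$$\mathcal T(\zeta,\theta)=\int\dot c(\zeta,X(x))\;t\big(c(\zeta,X(x)),y(x)\big)\sqrt{c_x}\,dx,\tag{3.2}$$

$$\sigma=\sum_{i=1}^k\Big(\xi_i\int_{S_{i-1}}^{S_i}w_x\,dx-w_{S_i}\Big).\tag{3.3}$$

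Gaussian integration by parts shows that $E(\sigma)=0$.

Under $Q_\theta$, and given the past, the $m$th block is a translate of this model with $z=B_{(m-1)/l}$ and $\eta=N/\sqrt n=l^{-1/2}$. Its contribution to $T_n(\zeta)$ is $\mathcal T(\zeta,\theta)$. The density of $(X_{i/n})$ is

$$\prod_i\sqrt n\,F_\theta'(x_i)\,\varphi\big(\sqrt n(F_\theta(x_i)-F_\theta(x_{i-1}))\big).$$

Differentiating its logarithm shows that the block contributes $\sigma$ to the complete score, which we denote by $\sigma_n(\theta)$. The blocks are independent given their endpoints, so the block contributes $E(\sigma|\mathcal G)$ to $E_{Q_\theta}(\sigma_n(\theta)|\mathcal G_n)$.

## 4. PRELIMINARY ESTIMATES

Until Proposition 6.3 we work in the block model with $\tau\le\tau_k$, where $(\tau_k)$ is any sequence which is $O(k^\delta)$ for every $\delta>0$.

We use a moment version of the stochastic domination of [1]. We write $V\prec V'$, or $V=O_\prec(V')$, if $\|V/V'\|_p=O(k^\delta)$ for all $p<\infty$ and $\delta>0$, uniformly in all other parameters and indices. This relation is stable under products, and under sums and maxima of polynomially many terms. Two further rules are used constantly.

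*Integrals.* If $V_x\prec V'_x$ and $\int\|V'_x\|_2dx$ grows at most polynomially in $k$, then $\int|V_x|dx\prec k^{-1}+\int V_x'dx$. The same holds for series. This follows by taking $q$ large in
$$\int|V|\le\Big(\int V'\Big)^{1-1/q}\Big(\int V'\,|V/V'|^q\Big)^{1/q}.$$

*Martingales.* Let $(M_i)_{i\le k}$ be a martingale with $M_0=0$ and $\Delta M_i\prec V_i$, where the $V_i$ are predictable with polynomially bounded $L^2$ norms. Then
$$\max_i|M_i|\prec1+\Big(\sum_iV_i^2\Big)^{1/2}.\tag{4.1}$$
Indeed, with $\Sigma_i=1+\sum_{j\le i}V_j^2$, the martingale $\sum_i\Delta M_i/\sqrt{\Sigma_i}$ has quadratic variation $\prec\log\Sigma_k\prec1$. It remains to apply the Burkholder–Davis–Gundy inequality and Abel summation. The same proof works for Brownian integrals of bounded processes.

### 4.1. Local time

Let $J$ be the range of $S$ on $[0,k]$, and $L^x$ its local time at time $k$; see [11] for the classical facts used below. Put $\langle x\rangle=1+|x|$. For an interval $I$ of length $|I|\ge1$, set

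$$\ell_x=1+L^x,\qquad\Lambda_I=|I|+\sup_I\ell,\qquad\chi_x=\langle\operatorname{dist}(x,J)\rangle^{-q},$$

where $q\ge2$ is fixed and may be taken as large as needed. By scaling, $|J|\prec N$, $\sup\ell\prec N$ and $E|J|=N\sqrt{8/\pi}$.

**Lemma 4.1.** *We have*

$$\operatorname{osc}_I\ell\prec(|I|\Lambda_I)^{1/2},\qquad\Lambda_I\prec|I|+\inf_I\ell,\qquad\sum_{i=0}^k\langle S_i-x\rangle^{-2}\prec\ell_x,\qquad\int\frac{\chi_x}{\ell_x}\,dx\prec1.$$

*Proof.* 1) The first bound is trivial if $|I|>N$. Otherwise, Tanaka's formula and (4.1) give $L^x-L^{x'}\prec|I|+(|I|\sup_IL)^{1/2}$ for $x,x'\in I$. We apply this on a grid of polynomial size and use the Hölder continuity of local time. The second bound follows from the first by Young's inequality.

These bounds give $L^a\prec\ell_x+\min(|a-x|,N)$. The sum in the third bound is $\prec\int\langle a-x\rangle^{-2}L^a\,da$, hence $\prec\ell_x$.

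2) For $\delta\le1$, let $h(t,\delta)$ be the measure of the set of $x\in(0,\max_{[0,t]}S]$ at which the local time at time $t$ is at most $\delta$. Let $\mathbf e$ be an independent exponential time with mean 1. Recall that:

- a level $d>0$ is hit before $\mathbf e$ with probability $e^{-\sqrt2d}$;
- the local time at 0 when $d$ is hit is exponential with mean $2d$;
- the local time at 0 at time $\mathbf e$ is exponential with mean $1/\sqrt2$.

Applying the strong Markov property at the hitting times of $p$ ordered levels, we get

$$E\big(h(\mathbf e,\delta)^p\big)\le p!\,\delta\Big(\int_0^\infty\min\Big(e^{-\sqrt2x},\frac\delta{2x}\Big)dx\Big)^{p-1}\le C_p\big(\delta\log(e/\delta)\big)^p.$$

For $t\in[1/4,1]$, the variable $h(t,\delta)$ has the law of $\sqrt t\,h(1,\delta/\sqrt t)\ge h(1,\delta)/2$. So the same bound holds for $h(1,\delta)$. By scaling and symmetry, the set $\{x\in J:L^x\le r\}$ has measure $\prec r$ for $1\le r\le N$. Summing over dyadic values of $r$ gives the last bound. □

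We call $M_x=\sum_{i\le k}d_x(i)$ a *localized martingale* if the $d_x(i)$ are martingale differences, for a common filtration to which $(S_i)$ is adapted, and $d_x(i)\prec\langle S_{i-1}-x\rangle^{-j}$ for every $j$. Its partial sums $M_x(i)$ satisfy

$$\max_i|M_x(i)|\prec\chi_x\ell_x^{1/2}.\tag{4.2}$$

On $J$ this follows from (4.1), and outside $J$ from summing absolute values.

Next let $|I|\le N$, and let $H_x(i)$ be predictable with $H_x(i)\prec\Lambda_I^{a}$ for $x\in I$, where $a\in\{0,1\}$. Then

$$\int_I\sum_iH_x(i)\,d_x(i)\,dx\prec\Lambda_I^a\,(|I|\Lambda_I)^{1/2}.\tag{4.3}$$

To see this, use (4.1) with $V_i=k^{-1}+\int_I|H_x(i)|\langle S_{i-1}-x\rangle^{-2}dx$. By Lemma 4.1, $\sum_iV_i^2\prec\Lambda_I^{2a}|I|\Lambda_I$.

### 4.2. Additive functionals

We write $P=(s,\varepsilon)$, $P'=(s',\varepsilon')$, $\xi=s'-s$, $\bar s=(s+s')/2$ and $P-x=(s-x,\varepsilon)$. A *kernel* is a smooth complex function $g(P,P')$, possibly depending on $x$ and the parameters, such that for every $j\ge1$

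$$\max_{|\beta|\le j}\ \sup_s\ \langle s\rangle^j\,\|\partial^\beta g(s,\varepsilon,s+\xi,\varepsilon')\|_j\prec1.\tag{4.4}$$

In the norm, $\xi,\varepsilon,\varepsilon'$ are independent standard normal variables. A product of kernels is a kernel. With $P_i=(S_i,\varepsilon_i)$, the associated *functional* and its *mean* are

$$[g]_x=\sum_{i=1}^kg(P_{i-1}-x,P_i-x),\qquad\mu(g)=\int\bar g(s)\,ds,\quad\text{where }\bar g(s)=E\,g(s,\varepsilon,s+\xi,\varepsilon').$$

We also write $\mu(C)$ for the mean of a functional $C$. A kernel or functional is *centered* if its mean is $\prec1/N$. It is *small* if $Ng$ is a kernel.

The estimates below are multilinear in the kernels. For given $p$ and $\delta$, their constants are bounded by a polynomial in finitely many of the seminorms (4.4).

**Lemma 4.2.** *We have $[g]_x\prec\chi_x\ell_x$ and $[g]_x-\mu(g)L^x\prec\chi_x\ell_x^{1/2}$. If $g$ is centered, then $[g]_x=[d]_x+O_\prec(\chi_x)$, where $d$ is a kernel and $[d]$ is a localized martingale.*

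*Proof.* The first bound follows from Lemma 4.1. It also settles the other claims for $x\notin J$.

Let $g$ be centered. After subtracting $\mu(g)\varphi(s)$, whose functional is $\prec\chi_x$, we may assume that $\mu(g)=0$. Then $i\lambda\hat{\bar g}(\lambda)/(1-e^{-\lambda^2/2})$ is the Fourier transform of a Schwartz function $h'$. Its primitive $h(s)=\int_0^sh'$ is bounded and solves

$$h-\varphi*h=\bar g.\tag{4.5}$$

Put $\tilde h(P)=E(g|P)-\bar g(s)+h(s)$ and $d=g+\tilde h(P')-\tilde h(P)$. Then $d$ is a kernel with $E(d|P)=0$, and $[g]-[d]\prec1$ because the sum telescopes.

By (4.2) it now suffices to prove the second bound for one kernel of mean 1. Take $g(s)=E\int_0^1\varphi(s+S_t)dt$. The difference between $[g]_x$ and $\int\varphi(a-x)L^ada$ is a localized martingale. Moreover $L^a-L^x\prec\langle a-x\rangle\ell_x^{1/2}$ by Lemma 4.1. □

By Taylor's formula, for a Schwartz function $F$ with seminorms $\prec1$,

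$$F\big(y(x+s')-y(x)+\tau\varepsilon'\big)-F\big(\sqrt{c_x}\,s'+\tau\varepsilon'\big)\quad\text{is a small kernel.}\tag{4.6}$$

In particular $\nu^0_x=\sqrt{c_x}\,K(y(x))$ is a functional with mean $1+O_\prec(1/N)$. Our normalizer is the $\mathcal G$-measurable variable $\nu_x=\sqrt{c_x}+\nu_x^0$. Lemma 4.2 and the inequality $\nu_x\ge\inf\sqrt c$ give

$$\nu_x-\ell_x\prec\ell_x^{1/2},\qquad1/\nu_x\prec1/\ell_x,\qquad\nu^0_x/\nu_x-1_J(x)\prec\chi_x/\ell_x.\tag{4.7}$$

### 4.3. Negligible terms

We often omit the index $x$. A field $V=(V_x)$ is *negligible* if $\int a_xV_xdx\prec N^{1/4}$ for all deterministic weights $a_x\prec1$. This holds if $V\prec\chi/\ell$. It also holds for *boundary terms*, by which we mean fields $V_x\prec\langle x\rangle^{-2}+\langle x-S_k\rangle^{-2}$.

The normalizer depends on the whole path, so dividing by it destroys the martingale property. The next lemma deals with this.

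**Lemma 4.3.** *Let $j\in\{1,2\}$. Assume that $V\prec\chi\ell^{j-1/2}$ and that, for all weights and all intervals $I$ of length $N^{1/2}$,*
$$\int_Ia_xV_x\,dx\prec|I|^{1/2}\Lambda_I^{j-1/2}+|I|^{3/2}\Lambda_I^{j-1}.$$
*Then $V/\nu^j$ is negligible.*

*Proof.* Partition $\mathbb R$ into such intervals, and call $I$ thick if $\Lambda_I\le3\inf_I\ell$. For large $k$, a thick interval lies in $J$. On such an interval, Lemma 4.1 and (4.7) give $\nu_x^{-j}-\Lambda_I^{-j}\prec|I|^{1/2}\Lambda_I^{-j-1/2}$. Hence

$$\int_I\frac{a_xV_x}{\nu_x^j}\,dx\prec|I|^{1/2}\Lambda_I^{-1/2}+|I|^{3/2}\Lambda_I^{-1}\prec N^{1/4}\int_I\frac{\chi_x}{\ell_x}\,dx,$$

where we used $\Lambda_I\prec N$.

If $I$ is not thick, then $\frac23\Lambda_I\le|I|+\operatorname{osc}_I\ell$, so $\Lambda_I\prec N^{1/2}$. There we have $V/\nu^j\prec\chi\ell^{-1/2}\prec N^{1/4}\chi/\ell$. The last bound of Lemma 4.1 concludes the proof. □

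**Lemma 4.4.** *Let $M$ be a localized martingale, let $C,C'$ be functionals, and let $A,A'$ be centered functionals. The following fields are negligible:*

*(a) $M/\nu$, $\ C/\nu-\mu(C)1_J$ and $CC'/\nu^2-\mu(C)\mu(C')1_J$;*

*(b) $AA'C/\nu^2-\mu(C)AA'/\nu$;*

*(c) $AC/\nu$, if $C$ is small;*

*(d) $N^{-1/2}\big(A^2/\nu-\mu(d^2)1_J\big)$, where $d$ is associated with $A$ by Lemma 4.2.*

*Proof.* Throughout we write $C=\mu(C)\nu^0+A''$, where $A''$ is centered.

(a) For $M/\nu$, use (4.2), (4.3) and Lemma 4.3. By Lemma 4.2, $A/\nu$ is then negligible. The other claims follow from (4.7) and the bound $AA'/\nu^2\prec\chi/\ell$.

(b) It suffices to treat $AA'A''/\nu^2$. At the cost $O_\prec(\chi/\ell)$ we replace the three factors by the martingales $M=[d]$, $M'=[d']$ and $M''=[d'']$. We verify the hypothesis of Lemma 4.3, with $j=2$, by expanding the increments of $MM'M''$.

The terms with one martingale increment contribute $O_\prec(|I|^{1/2}\Lambda_I^{3/2})$, by (4.3). The term with three increments is $[dd'd'']$, and contributes $O_\prec(|I|\Lambda_I)$. With $C''=[d'd'']$, a term with two increments is

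$$\sum_iM(i-1)\,\Delta C''(i)=MC''-\sum_iC''(i-1)\,d(i)-[dd'd''].$$

The last two terms are of the types already treated. On $I$ we have $C''=\mu(C'')\Lambda_I+O_\prec((|I|\Lambda_I)^{1/2})$. By (4.2) and (4.3), the first term therefore contributes $O_\prec(|I|^{1/2}\Lambda_I^{3/2}+|I|^{3/2}\Lambda_I)$.

(c) Here $AC/\nu=\mu(C)[d]+O_\prec(\chi/N)$. The weighted integral of $\mu(C)[d]$ is a martingale with $k$ increments $\prec1/N$, so it is $\prec1$.

(d) We have $A^2-[d]^2\prec\chi\ell^{1/2}$. By (4.2), $N^{-1/2}([d]^2-[d^2])$ is a localized martingale. Now apply (a). □

## 5. ESTIMATES FOR THE CONDITIONAL SCORE

A kernel is *frozen* if it depends on $(x,\theta,z,\eta)$ only through $c_x$. We write $V\approx V'$ if there is a deterministic function $\kappa$, which may depend on $k$ and $\tau$ but not on $(\theta,z,\eta)$, such that for all weights

$$E\Big(\int a_x\big(V_x-V'_x-\kappa(c_x)1_J(x)\big)\,dx\,\Big|\,\mathcal G\Big)\prec N^{1/4}.$$

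Thus $V\approx0$ if $V$ is negligible, or if $E(V_x|\mathcal G)=0$ for all $x$. By Lemma 4.4(a), we have $C/\nu\approx0$ and $CC'/\nu^2\approx0$ for frozen functionals. The functions $\kappa$ need not be computed, since their total will be determined by the identity $E(\sigma)=0$.

Put $\tau_x=\tau/\sqrt{c_x}$, and $F^\sharp=(F(P)+F(P'))/2$ for a function $F$ of one point. We call $H=[h]$ *elementary* if $h$ is frozen, $\mu(h)=0$, and

$$h=F_1(\bar s)+\big(F_2(s+\tau_x\varepsilon)\big)^\sharp,$$

where $F_1,F_2$ are Schwartz functions with seminorms $\prec1$. A frozen kernel $g$ is *reducible* if $[g]H/\nu\approx0$ for every elementary $H$.

### 5.1. Reversing a piece of the path

Let $r(t)=e^{-2t^2}$ and $r_0=\int r=\sqrt{\pi/2}$, so that $\hat r(\lambda)=r_0e^{-\lambda^2/8}$. The reason for this choice is the factorization

$$r(\bar s)\,\varphi(s'-s)=(2\pi)^{-1/2}e^{-s^2}e^{-s'^2}.\tag{5.1}$$

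Put $r_i=r\big((S_{i-1}+S_i)/2-x\big)$. For $1\le i<j\le k$, let $\pi_{ij}$ reverse the order of $P_i,\dots,P_{j-1}$. This involution preserves Lebesgue measure and the variables which generate $\mathcal G$. By (5.1), it also preserves the density of $(P_0,\dots,P_k)$ multiplied by $r_ir_j$. Therefore

$$E\big(r_ir_j(\Phi-\Phi\circ\pi_{ij})\,\big|\,\mathcal G\big)=0\tag{5.2}$$

for every function $\Phi$ of $(P_0,\dots,P_k)$ with polynomial growth.

Let $\mathcal U$ be the space of smooth functions $u(s,\varepsilon)$ with polynomially bounded derivatives and with mean zero under $\mathcal N(0,1/2)\otimes\mathcal N(0,1)$. For $u\in\mathcal U$, put $u_i=u(P_i-x)$ and

$$F_{ij}=(u_{i-1}-u_j)(u_i-u_{j-1}).$$

Then $F_{ij}=F_{ji}$ and $F_{ij}\circ\pi_{ij}=-F_{ij}$. Expanding the product gives

$$\sum_{i<j}r_ir_jF_{ij}=R\,Z^u-\tfrac12\big((A_1^u)^2+(A_2^u)^2\big)+C^u,\tag{5.3}$$

where

$$R=[r(\bar s)],\quad Z^u=[r(\bar s)u(P)u(P')],\quad A^u_1=[r(\bar s)u(P)],\quad A_2^u=[r(\bar s)u(P')],$$

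and $C^u=\frac12[r(\bar s)^2(u(P)-u(P'))^2]$. By (5.1), $\mu(R)=r_0$, while $Z^u$, $A_1^u$ and $A_2^u$ have mean zero.

**Lemma 5.1.** *For $u,u'\in\mathcal U$ and $a\in\mathbb R$, the kernel*
$$g_a^{u,u'}=r(\bar s-a)\big(u(P-a)u'(P'-a)+u'(P-a)u(P'-a)\big)$$
*is reducible.*

*Proof.* By polarization we may take $u=u'$. We write the proof for $a=0$; in general one replaces $x$ by $x+a$ in $r_i$ and $u_i$. Let $H=[h]$ be elementary. By (5.2),

$$E\Big(H\sum_{i<j}r_ir_jF_{ij}\,\Big|\,\mathcal G\Big)=\frac12E\Big(\sum_{i<j}r_ir_jF_{ij}\,(H-H\circ\pi_{ij})\,\Big|\,\mathcal G\Big).\tag{5.4}$$

Since $h$ is symmetric, we have, with all points shifted by $x$,

$$H-H\circ\pi_{ij}=h(P_{i-1},P_i)+h(P_{j-1},P_j)-h(P_{i-1},P_{j-1})-h(P_i,P_j).$$

This expression is symmetric in $(i,j)$. By Fourier inversion, $h$ is an integral, against rapidly decreasing weights, of products of an exponential in $P$ and an exponential in $P'$. So the sum on the right of (5.4) is an integral of products of two frozen functionals, minus a diagonal term which is a functional. After division by $\nu^2$, it is $\approx0$.

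On the left of (5.4) we use (5.3). By Lemma 4.4, the fields $H(A_1^u)^2/\nu^2$, $H(A_2^u)^2/\nu^2$ and $HC^u/\nu^2$ are negligible, and $HRZ^u/\nu^2\approx r_0HZ^u/\nu$. Hence $HZ^u/\nu\approx0$. □

We now take $u(P)=s$ and set

$$Z=[r(\bar s)ss'],\qquad A=[r(\bar s)\bar s],\qquad O=[r(\bar s)\xi].$$

The kernel of $O$ is antisymmetric, so a reversal changes $O$ along the whole reversed piece. This functional needs a separate argument.

**Lemma 5.2.** *We have $O^2/\nu\approx0$.*

*Proof.* 1) Let $V_1,\dots,V_k$ be independent uniform variables, independent of the rest. Call $i$ *marked at level $x$* if $V_i\le r_i$. Write $s_i=S_i-x$, and let $t_1<\dots<t_p$ be the marked indices. At a marked index we have $|s_{i-1}|+|s_i|\prec1$. In particular $1_{\{p\ge1\}}\prec\chi_x$.

Put $\tilde O=\sum_j\xi_{t_j}$. Averaging $\tilde O^2$ over the $V_i$ gives $O^2+[r(\bar s)(1-r(\bar s))\xi^2]$. So it suffices to show that $\tilde O^2/\nu\approx0$. When $p\ge1$,

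$$\tilde O=s_{t_p}-s_{t_1-1}+\sum_{j<p}e_j,\qquad e_j=s_{t_j}-s_{t_{j+1}-1}.$$

Given the set of marked indices, the reversal $\pi_{t_jt_{j+1}}$ preserves the law of $(P_i)$, by (5.1). It changes the sign of $e_j$ and leaves the other terms unchanged. The cross products therefore disappear, and $\tilde O^2$ has the same conditional expectation given $\mathcal G$ as $\sum_{j<p}e_j^2+O_\prec(\chi_x)$.

2) Let $h$ be the odd solution of (4.5) with $\bar g(s)=s\,E(r(s+\xi/2))=se^{-s^2}/\sqrt2$. Set

$$d_x(i)=h(s_i)-h(s_{i-1})+1_{\{V_i\le r_i\}}\big(s_{i-1}-h(s_i)\big).$$

By (4.5), (5.1) and the oddness of $h$, these are the increments of a localized martingale. Their sum over $t_j<i\le t_{j+1}$ is $s_{t_{j+1}-1}-h(s_{t_j})$. Let $H_x(i)$ be the value of $s_t$ at the last marked index $t<i$, or 0 if there is none. Then

$$\sum_{j<p}e_j^2=\sum_i1_{\{V_i\le r_i\}}\big(s_{i-1}^2+s_i^2-2s_ih(s_i)\big)-2\sum_iH_x(i)\,d_x(i)+O_\prec(\chi_x).$$

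After averaging over the $V_i$, the first sum is a frozen functional. The second is a localized martingale, since $H_x(i)$ is predictable and $\prec1$. Lemma 4.4(a) concludes the proof. □

**Lemma 5.3.** *We have $r_0Z\approx A^2/\nu$.*

*Proof.* For $u(P)=s$ we have $\frac12((A_1^u)^2+(A_2^u)^2)=A^2+O^2/4$. So (5.2), (5.3) and Lemma 5.2 give $RZ/\nu\approx A^2/\nu$.

By (4.6), $R-r_0\nu$ is the sum of an elementary functional, a small functional, a boundary term and the constant $-r_0\sqrt{c_x}$. Lemmas 5.1 and 4.4 then give $(R-r_0\nu)Z/\nu\approx0$. □

### 5.2. Projection on the observations

The functional $A$ involves the midpoints of the steps, which are not observed. We now replace it by an observable one.

**Lemma 5.4.** *If $v(P)$ is a frozen kernel, then*
$$g^v=(\tau_x\partial_sv-\partial_\varepsilon v+\varepsilon v)^\sharp+\tau_x\xi\,\big(v(P)-v(P')\big)$$
*is reducible.*

*Proof.* For $1\le i<k$, consider the vector field

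$$\mathcal D_i=\tau_x\frac{\partial}{\partial S_i}-\sqrt{\frac{c_{S_i}}{c_x}}\;\frac\partial{\partial\varepsilon_i}.$$

It is divergence free, and its flow preserves $y_i$, hence all the variables generating $\mathcal G$. For $\Phi_i=v(P_i-x)H$ with $H$ elementary, integration by parts gives

$$E\Big(\mathcal D_i\Phi_i+\Phi_i\big(\tau_x(\xi_{i+1}-\xi_i)+\sqrt{c_{S_i}/c_x}\;\varepsilon_i\big)\,\Big|\,\mathcal G\Big)=0.$$

We sum over $i$. The coefficient of $H$ is $[g^v]$, up to a small functional and a boundary term. Up to errors of the same kind, the remaining sum $\sum_iv(P_i-x)\mathcal D_iH$ is a frozen functional. It remains to divide by $\nu$ and apply Lemma 4.4(a) and (c). □

**Lemma 5.5.** *With $\Pi^0=[(\psi'_{1,\tau_x}(s+\tau_x\varepsilon))^\sharp]$, we have $4A^2/(r_0^2\nu)\approx(\Pi^0)^2/\nu$.*

*Proof.* The functional $2A/r_0-\Pi^0$ is elementary. So it suffices to show that the kernel of $2A/r_0+\Pi^0$ is reducible.

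1) For $\lambda\in\mathbb R$, put $\beta=\lambda\tau_x$ and

$$v_\lambda(P)=-i\beta e^{i\lambda s}\int_0^1\exp\Big(i\beta(1-t)\varepsilon-\frac{\beta^2(1-t^2)}2\Big)dt.$$

Differentiating the integrand in $t$, we find

$$\tau_x\partial_sv_\lambda-\partial_\varepsilon v_\lambda+\varepsilon v_\lambda=e^{i\lambda s}-e^{-\beta^2/2}e^{i\lambda(s+\tau_x\varepsilon)}.$$

Further, $\bar v=E(v_\lambda(0,\varepsilon))$ satisfies $i\beta\bar v=1-e^{-\beta^2}$. The functions

$$u^{(1)}=\sin(\lambda s/2),\qquad u^{(2)}=v_\lambda-e^{-\lambda^2/4}\bar v,\qquad u^{(3)}=s$$

belong to $\mathcal U$. Gaussian integration gives

$$g_1:=\frac1{r_0}\int e^{i\lambda a}g_a^{u^{(1)},u^{(1)}}da=e^{-\lambda^2/8}(e^{i\lambda s})^\sharp-\tfrac12(1+e^{-\lambda^2/2})\,e^{i\lambda\bar s},$$

$$g_2:=\frac{2\tau_x}{r_0}\int e^{i\lambda a}g_a^{u^{(2)},u^{(3)}}da=\tau_x\xi\big(v_\lambda(P)-v_\lambda(P')\big)+(1-e^{-\beta^2})e^{-3\lambda^2/8}e^{i\lambda\bar s}.$$

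With $\mathsf d(\lambda)=e^{\lambda^2/2}-1+2e^{-\beta^2}$, it follows that

$$g^{v_\lambda}-g_2-e^{\lambda^2/8}g_1=\tfrac12e^{-3\lambda^2/8}\,\mathsf d(\lambda)\,e^{i\lambda\bar s}-e^{-\beta^2/2}\big(e^{i\lambda(s+\tau_x\varepsilon)}\big)^\sharp.\tag{5.5}$$

We integrate (5.5) against $\omega(\lambda)=-i\lambda e^{\lambda^2/4}/(2\pi\mathsf d(\lambda))$. By (2.1), the right side becomes $-r'(\bar s)/(2r_0)+(\psi'_{1,\tau_x}(s+\tau_x\varepsilon))^\sharp$. This is the kernel of $2A/r_0+\Pi^0$.

2) It remains to check that the three integrals on the left are reducible. Both $\omega$ and $e^{\lambda^2/8}\omega$ are Schwartz functions with seminorms $\prec1$. So $\int\omega v_\lambda\,d\lambda$ is a frozen kernel, and Lemma 5.4 applies to the first integral.

In the other two, we write $e^{i\lambda a}=(1+a^2)^{-j}(1-\partial_\lambda^2)^je^{i\lambda a}$ and integrate by parts in $\lambda$. The derivatives of $u^{(1)}$ and $u^{(2)}$ in $\lambda$ belong to $\mathcal U$, with bounds that are polynomial in $(\lambda,\tau)$. We thus obtain integrals of the kernels of Lemma 5.1, against weights which decrease rapidly in $\lambda$ and are $O(\langle a\rangle^{-2j})$.

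For given $p$ and $\delta$, the constants in Lemma 5.1 grow like a power of $\langle a\rangle$ which does not depend on $j$. Taking $j$ large, we may therefore integrate its conclusion. □

**Proposition 5.6.** *We have $E(\sigma|\mathcal G)-\mathcal T(\theta,\theta)\prec N^{1/4}$.*

*Proof.* Recall that $ss'=\bar s^2-\xi^2/4$ and $w''=O(1/k)$. Taylor's formula at the midpoints shows that both $\sigma$ and $-\frac4{r_0}\int w_xZ_xdx$ are equal to

$$\sum_iw_{(S_{i-1}+S_i)/2}\,(\xi_i^2-1)+O_\prec(1).$$

For $\sigma$ one also uses that $\sum_i(w_{S_i}-w_{S_{i-1}})$ telescopes. Next, (2.2) and (3.2) give $\mathcal T(\theta,\theta)=\int w_xV_xdx$, where

$$V_x=\frac{c_x^{3/2}\kappa_n(c_x)\,\nu_x^0-c_x^2\,\Pi(c_x,y(x))^2}{\nu_x}.$$

By Lemma 4.2 and (4.7) with $\eta=0$, the numerator of (2.3) is $\prec N$ and its denominator is at least $N/C$. So $\kappa_n\prec1$.

We have $c\,\psi'_{c,\tau}(y)=\psi'_{1,\tau/\sqrt c}(y/\sqrt c)$. By (4.6), $c_x\Pi(c_x,y(x))-\Pi^0_x$ is therefore a small functional plus a boundary term. Lemmas 4.4, 5.3 and 5.5 yield

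$$-4Z/r_0\approx-(\Pi^0)^2/\nu\approx V.$$

Let $\kappa$ be the function implicit in the relation $-4Z/r_0\approx V$. Take $\eta=0$ and the weight 1. Then $E\int Z_xdx=0$, and $E\int V_xdx=0$ by (2.3). Hence $\kappa(c)E|J|\prec N^{1/4}$, that is $\kappa(c)\prec N^{-3/4}$. As $\theta$ and $z$ are arbitrary, this holds for every value taken by the function $c$.

Returning to an arbitrary $\eta$ and to the weight $w$, we see that the term containing $\kappa$ is $\prec N^{1/4}$. Since $V$ is $\mathcal G$-measurable, the result follows. □

## 6. ASYMPTOTIC BEHAVIOUR OF THE CONTRAST

For $c,c_0>0$, set

$$\Psi_\tau(c,c_0)=\frac1{4\pi}\int\partial_c\Big(\frac1{f_\tau}\Big)(c,\lambda)\,\big(f_\tau(c,\lambda)-f_\tau(c_0,\lambda)\big)\,d\lambda.$$

Put $\Psi^{(u)}=\Psi_{\sqrt u}$ if $u<\infty$, and $\Psi^{(\infty)}(c,c_0)=\frac1{2\pi}\big(\frac1c-\frac1{c_0}\big)$. Since $f_\tau$ decreases in $c$, the number $\Psi^{(u)}(c,c_0)$ has the strict sign of $c_0-c$. On the diagonal,

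$$\Psi^{(u)}(c,c)=0,\qquad-\partial_1\Psi^{(u)}(c,c)=\partial_2\Psi^{(u)}(c,c)=\iota_u(c).\tag{6.1}$$

**Lemma 6.1.** *On compact subsets of $(0,\infty)^2$, each derivative of $\Psi_\tau$ is bounded uniformly in $\tau$. On such sets, $\gamma_n^{-1}\Psi_{\sqrt{n\rho_n}}\to\Psi^{(u)}$ uniformly, together with all derivatives.*

*Proof.* The function $f_\tau-1$ and its derivatives in the first variable, evaluated at $c$ or at $c_0$, are bounded both by $Cf_\tau(c,\lambda)$ and by $Ce^{-\tau^2\lambda^2}\lambda^{-2}$. So every derivative of the integrand is bounded by $C\min(1,e^{-\tau^2\lambda^2}\lambda^{-2})$. This proves the first claim, and the second in Cases 1 and 2.

In Case 3, put $\lambda=\gamma_nt$. Then

$$e^{-\tau^2\lambda^2}\lambda^{-2}=\frac{\tau^{2(1-t^2)}}{t^2\log\tau^2}.$$

The integrand tends to $1/c-1/c_0$ for $0<|t|<1$, and to 0 for $|t|>1$. It is dominated by $C\min(1,t^{-2})$, as is each of its derivatives. Dominated convergence and the Arzelà–Ascoli theorem give the result. □

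In the block model, define

$$\overline{\mathcal T}(\zeta,\theta)=\int_J\dot c(\zeta,X(x))\,\Psi_\tau\big(c(\zeta,X(x)),c_x\big)\sqrt{c_x}\,dx.$$

**Lemma 6.2.** *We have $\mathcal T-\overline{\mathcal T}\prec N^{3/4}$. Moreover, $\mathcal T$, $\overline{\mathcal T}$ and each of their derivatives in $(\zeta,\theta,\eta)$ are $\prec e^{|z|}N$.*

*Proof.* 1) Let $c=c(\zeta,X(x))$. By (4.6), the kernel of $\Pi(c,y(x))$ is $F(P')=\psi'_{c,\tau}(\sqrt{c_x}s'+\tau\varepsilon')$ plus a small kernel. Let $\bar F(s)=E(F(s,\varepsilon))$, and let $h-\varphi*h=\bar F$ as in (4.5). The martingale kernel associated with $F$ is

$$d=\big(F(P')-\bar F(s')\big)+\big(h(s')-\varphi*h(s)\big).$$

The two terms are orthogonal, and Plancherel's formula gives

$$\sqrt{c_x}\,\mu(d^2)=\frac1{2\pi}\int\lambda^2\hat\psi_{c,\tau}^2\Big(1-e^{-\tau^2\lambda^2}+e^{-\tau^2\lambda^2}\,\frac{1+e^{-c_x\lambda^2/2}}{1-e^{-c_x\lambda^2/2}}\Big)d\lambda.$$

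The bracket equals $f_\tau(c_x,\lambda)$. Call the right side $\mathcal V(c,c_x)$. By Lemma 4.4(c) and (d), for all weights,

$$\int a_x\frac{\Pi(c,y(x))^2}{1+K(y(x))}\,dx=\int_Ja_x\mathcal V(c,c_x)\,dx+O_\prec(N^{3/4}).$$

Taking $\eta=0$ and $\zeta=\theta$, we deduce from (2.3) that $\kappa_n(c)-\mathcal V(c,c)\prec N^{-1/4}$. By (2.1), $\mathcal V(c,c)-\mathcal V(c,c_0)=2\Psi_\tau(c,c_0)$. The first claim follows.

2) The kernels of $K$ and $\Pi$ depend on the parameters through $c(\zeta,X(x))$ and

$$y(x+s)-y(x)=\int_0^sG_\theta'\big(z+\eta(x+t)/N\big)\,dt.$$

After division by a power of $1+|z|+|x|/N$, their derivatives in $(\zeta,\theta,\eta)$ are kernels, and the derivatives of the difference (4.6) are small kernels. Since $\mu(F)=0$ for all values of the parameters, the derivatives of $\Pi$ are centered.

Up to such a power, the derivatives of $\Pi$ are therefore $\prec\chi\ell^{1/2}$, and those of $K$ are $\prec\chi\ell$. By (4.7), those of $\Pi^2/(1+K)$ and $K/(1+K)$ are $\prec\chi$. The same argument, applied to (2.3), shows that the derivatives of $\kappa_n$ are $\prec1$. Integrating in $x$, with a large exponent $q$ in $\chi$, gives the bound for $\mathcal T$. The bound for $\overline{\mathcal T}$ follows from Lemma 6.1. □

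We now collect what is needed, and remove the restriction $\tau\le\tau_k$.

**Proposition 6.3.** *There is an $\alpha\in(0,1/10]$ such that for all large $k$, all $\tau^2\le k^\alpha$ and all $\theta,z,\eta$,*

$$\|E(\sigma|\mathcal G)-\mathcal T(\theta,\theta)\|_2\le N^{3/8},\qquad|E(\mathcal T(\theta,\theta))|\le e^{|z|}\,\eta\,N^{3/8},\tag{6.2}$$

$$E\,\|\mathcal T-\overline{\mathcal T}\|_{C^1(\Theta^2)}\le e^{|z|}N^{7/8}.\tag{6.3}$$

*Proof.* First let $\tau\le\tau_k$ as before. The first bound follows from Proposition 5.6. On a box of dimension at most 3, Sobolev embedding and interpolation give, for $j\ge3$,

$$\|F\|_{C^1}\le C_j\,\|F\|_{L^2}^{1-3/j}\,\|F\|_{H^j}^{3/j}.$$

With $j$ large, Lemma 6.2 then yields (6.3).

The function $\eta\mapsto E(\mathcal T(\theta,\theta))$ is $\prec N^{1/4}$, by Proposition 5.6 and the identity $E(\sigma)=0$. Its derivatives are $\prec e^{|z|}N$, so by the same interpolation its first derivative is $\prec e^{|z|}N^{1/4}$. It vanishes at $\eta=0$ by (2.3). This proves the second bound in (6.2).

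If no $\alpha$ had the stated property, one of the bounds would fail along a sequence $k_j\uparrow\infty$, for values $\tau_j^2\le k_j^{1/j}$. Such values are $O(k_j^\delta)$ for every $\delta>0$, which contradicts what we have just proved. □

## 7. PROOF OF THEOREM 1.1 AND OF REMARK 2

Note that $u_n^{-2}=lN\gamma_n$, and that $\gamma_n\ge N^{-1/10}$ for large $n$.

**1) The score.** Under $Q_\zeta$, the difference $E(\sigma_n(\zeta)|\mathcal G_n)-T_n(\zeta)$ is a sum of $l$ block terms. By (6.2), given the past, each has second moment at most $N^{3/4}$ and mean at most $e^{\sup|B|}l^{-1/2}N^{3/8}$ in absolute value. So the sum has $L^2$ norm $O(l^{1/2}N^{3/8})$, and

$$u_n\sup_\zeta E_{Q_\zeta}\big|E_{Q_\zeta}(\sigma_n(\zeta)|\mathcal G_n)-T_n(\zeta)\big|\to0.\tag{7.1}$$

**2) The law of large numbers.** We realize all the $Q_{\theta'}$ on one space by setting $X=G_{\theta'}(B)$, and we write $T_n(\zeta,\theta')$ for the resulting value of $T_n(\zeta)$.

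Let $\mathsf m_n$ be $l^{-1/2}$ times the sum, over the blocks, of Lebesgue measure on the range of $B$ during the block. If $l$ is fixed, set $\mathsf m=\mathsf m_n$. If $l\to\infty$, let $\mathsf m$ be $\sqrt{8/\pi}$ times the occupation measure of $B$. In the latter case $\mathsf m_n\to\mathsf m$ weakly in probability, because the lengths of the ranges, multiplied by $\sqrt l$, are i.i.d. with mean $\sqrt{8/\pi}$. In both cases the masses of $\mathsf m_n$ are bounded in every $L^p$, and the support of $\mathsf m$ is $B([0,1])$.

Now $u_n^2lN^{7/8}\to0$. So (6.3) and Lemma 6.1 give

$$E\,\|u_n^2T_n-\Gamma\|_{C^1(\Theta^2)}\to0,\tag{7.2}$$

where, with $x=G_{\theta'}(z)$,

$$\Gamma(\zeta,\theta')=\int\dot c(\zeta,x)\sqrt{c(\theta',x)}\;\Psi^{(u)}\big(c(\zeta,x),c(\theta',x)\big)\,\mathsf m(dz).$$

By (6.1) and (1.5),

$$\Gamma(\theta,\theta)=0,\qquad-\partial_1\Gamma(\theta,\theta)=\partial_2\Gamma(\theta,\theta)=I(\theta).\tag{7.3}$$

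In each block, the extremes of the observations differ from those of $X$ by $O((1+\tau)\sqrt{(\log k)/n})$ in $L^1$. Their total effect on $I_n$ is $O((1+\tau)\sqrt{\log k}/N)$, which tends to 0. Hence $I_n\to I(\theta)$ in probability. This limit is positive by (HI).

**3) Mixed normality.** Put $\mathcal S_n=u_nT_n(\theta)$ and $V_n=(I_n,\log D^n)$. These variables are $\mathcal G_n$-measurable, and $V_n\to V=(I(\theta),\log D_\theta)$ in $Q_\theta$-probability. Let $\Phi$ be $C^1$ with compact support. By (7.1) and the definition of the score,

$$E_{Q_\theta}\big(\mathcal S_n\Phi(V_n)e^{it\mathcal S_n}\big)=u_n\frac d{d\theta'}E_{Q_{\theta'}}\big(\Phi(V_n)e^{it\mathcal S_n}\big)\Big|_{\theta'=\theta}+o(1).$$

We compute the derivative on the common space of Step 2. There $V_n$ is Lipschitz in $\theta'$, with a constant which is $O(\sqrt l)$ in $L^1$, and $u_n\sqrt l\to0$. The derivative of $\mathcal S_n$ is $u_n\partial_2T_n(\theta,\theta)$. So (7.2) and (7.3) give

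$$E_{Q_\theta}\big(\mathcal S_n\Phi(V_n)e^{it\mathcal S_n}\big)=it\,E_{Q_\theta}\big(I_n\Phi(V_n)e^{it\mathcal S_n}\big)+o(1).$$

This is uniform for bounded $t$, and for $\Phi$ bounded in $C^1$ with a fixed support. It follows that the derivative in $t$ of $E_{Q_\theta}(\Phi(V_n)e^{t^2I_n/2}e^{it\mathcal S_n})$ tends to 0 locally uniformly. Integrating from 0, and then replacing $\Phi(v)$ by $\Phi(v)e^{-t^2v_1/2}$ for a fixed $t$, we obtain

$$E_{Q_\theta}\big(\Phi(V)e^{it\mathcal S_n}\big)\to E_{Q_\theta}\big(\Phi(V)e^{-t^2I(\theta)/2}\big).$$

By density, this extends to every integrable $\Phi(V)$. We may in particular take $D_\theta$ times a bounded function of $I(\theta)$. This proves the convergence in law in (a), under $P_\theta$.

**4) The likelihood ratio.** Put $\theta_n=\theta+u_nh$ and $\mathcal L_n(\zeta)=\int_\theta^\zeta T_n(\zeta')d\zeta'$. By (7.2), (7.3) and the equivalence of $P_\theta$ and $Q_\theta$,

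$$\mathcal L_n(\theta+u_nh')=h'\mathcal S_n-\tfrac12h'^2I_n+o_P(1),\tag{7.4}$$

uniformly in $|h'|\le|h|$. Let $\Omega_{n,a}$ be the observable event on which $|\mathcal L_n(\zeta)|\le a$ for all $\zeta$ between $\theta$ and $\theta_n$. By (7.4) and Step 3, $\liminf_nP_\theta(\Omega_{n,a})\to1$ as $a\to\infty$.

For a $\mathcal G_n$-measurable $\Phi$ with $|\Phi|\le1$,

$$\frac d{d\zeta}E_{Q_\zeta}\big(\Phi1_{\Omega_{n,a}}e^{-\mathcal L_n(\zeta)}\big)=E_{Q_\zeta}\big(\Phi1_{\Omega_{n,a}}e^{-\mathcal L_n(\zeta)}(\sigma_n(\zeta)-T_n(\zeta))\big).$$

Conditioning on $\mathcal G_n$, integrating in $\zeta$ and using (7.1), we get

$$\sup_\Phi\Big|E_{Q_{\theta_n}}\big(\Phi1_{\Omega_{n,a}}e^{-\mathcal L_n(\theta_n)}\big)-E_{Q_\theta}\big(\Phi1_{\Omega_{n,a}}\big)\Big|\to0.$$

By truncation and the first part of (3.1), we may replace $\Phi$ by $\Phi D^n$. By the second part, the same convergence then holds with $P$ in place of $Q$. The laws $P^n_\zeta$ are equivalent, so restricting to observable $\Phi$ gives

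$$E_{P_\theta}\Big(1_{\Omega_{n,a}}\Big|\frac{dP^n_{\theta_n}}{dP^n_\theta}\,e^{-\mathcal L_n(\theta_n)}-1\Big|\Big)\to0.$$

Together with (7.4), this completes the proof of (a).

**5) The estimators.** By (7.2), $u_n^2(\Delta_n(\zeta)-\Delta_n(\theta))$ converges in probability, uniformly in $\zeta$, to

$$-\int\sqrt{c(\theta,x)}\Big(\int_{c(\theta,x)}^{c(\zeta,x)}\Psi^{(u)}\big(c',c(\theta,x)\big)\,dc'\Big)\mathsf m(dz),\qquad x=G_\theta(z).$$

This function of $\zeta$ is continuous and vanishes at $\theta$. By the sign of $\Psi^{(u)}$ and (HI), it is almost surely positive at every other point. So $\hat\theta_n\to\theta$ in probability, and $T_n(\hat\theta_n)=0$ with probability tending to 1. On that event,

$$\mathcal S_n=-\frac{\hat\theta_n-\theta}{u_n}\int_0^1u_n^2\,\dot T_n\big(\theta+t(\hat\theta_n-\theta)\big)\,dt.$$

By (7.2) and (7.3), the integral tends to $-I(\theta)$ in probability. This proves (b). □

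**6) Proof of (1.6).** We have $f_0(c,\lambda)=\coth(c\lambda^2/4)$, so $\partial_c\log f_0=-(\lambda^2/2)/\sinh(c\lambda^2/2)$. We substitute $t=c\lambda^2/2$ and use the expansion $\sinh^{-2}t=4\sum_{j\ge1}je^{-2jt}$. This gives

$$\iota_0(c)=\frac{\sqrt2}{4\pi c^{5/2}}\int_0^\infty\frac{t^{3/2}}{\sinh^2t}\,dt=\frac3{16\sqrt\pi\,c^{5/2}}\sum_{j\ge1}j^{-3/2}.$$
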